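# Critical impulse accuracy for state estimation in switched differential-algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers for switched differential-algebraic equations (DAEs) may have to use Dirac impulses in the output, and existing designs require these to be measured with sufficiently small error. We study how large the error may be. The switching signal is known and belongs to a compact shift-invariant class, the smooth output is exact, and the mismatch between each impulse and its prediction is read with relative error at most $\varepsilon<1$. The answer is governed by one number $\Lambda$, the largest volume growth per impulse among the subspaces hidden from the smooth output. Suppose that each impulse carries at most one new scalar. Then an exponentially convergent linear observer exists if, and only if, $\Lambda<1/\varepsilon$. A nonlinear one exists if $\Lambda<1+1/\varepsilon$, and none exists if $\Lambda\ge \mathrm e/\varepsilon$. Every error below 100% can be tolerated if, and only if, $\Lambda\le2$. Weaker two-sided bounds hold for impulses of higher rank, and $\Lambda$ has a finite formula under periodic switching.

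## 1. Introduction

A switch in a circuit changes its algebraic constraints as well as its dynamics, and may produce a Dirac impulse in a measured voltage or current. Such systems are modeled by switched DAEs
$$
E_\sigma\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x, \tag{1}
$$
with state $x$ of dimension $n$, known input $u$ and known switching signal $\sigma$. The switching times are $t_1<t_2<\cdots$, and the mode active on $[t_k,t_{k+1})$, of length $\tau_k$, is written $(E_k,A_k,B_k,C_k)$. Solutions are piecewise-smooth distributions in the sense of Trenn (2009).

Tanwani and Trenn (2017) characterized determinability of (1) and designed an observer consisting of a system copy with resets. Their convergence theorem requires two estimation properties to hold with sufficiently small constants. The first concerns the smooth output and can be met by raising an observer gain. The second, (EP-2), bounds the relative error with which an impulsive output mismatch is read. This error is a feature of the sensor and cannot be tuned. The extension to detectable systems (Tanwani and Trenn, 2019) again asks for sufficiently accurate local estimates. This suggests the question studied here: *given a sensor with relative error $\varepsilon$, when does any convergent observer exist?*

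Related limits are known in other settings. For quadratic stabilization of a time-invariant system through one sector-bounded channel, the critical sector is the reciprocal of the Mahler measure, the product of the moduli of the unstable eigenvalues (Elia and Mitter, 2001; Fu and Xie, 2005). For a scalar system with random multiplicative observation noise, Ding et al. (2016) showed that a nonlinear strategy can beat all linear ones, and that no strategy copes with arbitrarily fast growth. For sensors with adjustable thresholds, Casini et al. (2023) solve the first-order case and give a sufficient condition in higher dimensions. Data-rate theorems compare volume growth with channel capacity; see Tatikonda and Mitter (2004), and Berger and Jungers (2020) for switched systems.

In a data-rate theorem, an encoder decides which direction of the state to describe. In (1), the switching signal decides this, and an unstable subspace may be missed by most impulses. The relevant quantity is therefore the growth of a subspace per impulse that sees it. To our knowledge, the resulting conditions are new for switched DAEs, and the nonlinear bound $1+1/\varepsilon$ is new already for time-invariant dynamics of dimension greater than one.

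## 2. Contribution and Layout

Section 3 reduces the problem to a discrete-time one. It also introduces a bound $r$ on the number of new scalars in one impulse; $r=1$ for every single-output system whose modes have index at most two. The results are then developed in three steps.

- Section 4 defines the growth per impulse $\Lambda\in[1,\infty]$, which is finite exactly for detectable systems. Theorem 1 computes it for periodic switching.
- Section 5 gives necessary conditions. By Theorem 2, a linear observer with arbitrary memory needs $\Lambda<\varepsilon^{-r}$. An arbitrary observer needs $\Lambda<\chi(\varepsilon)^r$, for an explicit function with $\chi(\varepsilon)<\mathrm e/\varepsilon$ and $\chi(1^-)=2$.
- Section 6 constructs observers. By Theorem 3, a linear one exists if $\Lambda<1/\varepsilon$. A nonlinear one exists if $r=1$ and $\Lambda<1+1/\varepsilon$, and also, for any $r$ and any $\varepsilon<1$, if $\Lambda<1+1/r$.

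For $r=1$ and $\Lambda<\infty$, the critical errors of linear and of arbitrary observers therefore satisfy
$$
\varepsilon_{\rm lin}=\frac1\Lambda,\qquad \min\Big\{1,\frac1{\Lambda-1}\Big\}\le\varepsilon_*\le\frac{\mathrm e}{\Lambda},
$$
whatever the dimension. Section 7 shows that the lower bound is attained, and that $\varepsilon_*$ is not a function of $\Lambda$ alone. Some gap between the two bounds is thus unavoidable.

The design borrows from central cutting-plane methods (Grünbaum, 1960), from the weighting of several objectives in Blackwell (1956), and from zooming (Brockett and Liberzon, 2000). Its main new ingredient is an inequality for log-concave measures (Lemma 9). This inequality allows one prediction to reduce volumes of several dimensions together.

## 3. Preliminaries

We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and induced norms, $\mathbb B$ for the closed unit ball, and $\mathrm e$ for Euler's number. Throughout, $0<\varepsilon<1$ and
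$$
q:=\frac{1-\varepsilon}{1+\varepsilon},\qquad \rho:=\frac{1-q}{2}=\frac{\varepsilon}{1+\varepsilon}.
$$
A switching signal is identified with its sequence of modes and dwell times. The following assumption is always in force.

**(A-1)** There are finitely many modes, each with $\det(sE-A)\not\equiv0$. The dwell times lie in a compact subinterval of $(0,\infty)$. The signal belongs to a nonempty set $\Sigma$ that is closed in the product topology and invariant under the shift $k\mapsto k+1$.

Thus $\Sigma$ is compact. It may consist of the shifts of one periodic signal, or of all signals that follow a given graph with dwell times in given compact intervals.

### 3.1. Error dynamics

For each mode choose invertible $P,Q$ with $PEQ=\operatorname{diag}(I,\mathsf N)$, $PAQ=\operatorname{diag}(\mathsf J,I)$ and $\mathsf N$ nilpotent. Put
$$
\Pi=Q\operatorname{diag}(I,0)Q^{-1},\quad A^{\rm diff}=Q\operatorname{diag}(\mathsf J,0)Q^{-1},\quad E^{\rm imp}=Q\operatorname{diag}(0,\mathsf N)Q^{-1}.
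$$
Let $O^{\rm diff}$ stack the matrices $C\Pi(A^{\rm diff})^i$, $0\le i<n$, and let $O^{\rm imp}$ stack $C(E^{\rm imp})^i$, $1\le i<n$.

Let $\bar x$ solve (1) from an initial guess. Then $e=x-\bar x$ solves the homogeneous equation, for which the following is known (Tanwani and Trenn, 2017, Sections 3–5).

- The vector $e_k:=e(t_k^+)$ lies in $\operatorname{im}\Pi_k$, and $\dot e=A_k^{\rm diff}e$ on $(t_k,t_{k+1})$.
- At the next switch, $e_{k+1}=\Pi_{k+1}e(t_{k+1}^-)$. The output impulse has coefficient vector $-O^{\rm imp}_{k+1}e(t_{k+1}^-)$.
- The smooth output on any subinterval of $(t_k,t_{k+1})$ determines, and is determined by, $d_k:=D_ke_k$. Here $D_k$ is the orthogonal projector onto $(\operatorname{im}\Pi_k\cap\ker O_k^{\rm diff})^\perp$.

Define
$$
F_k=\Pi_{k+1}\mathrm e^{A_k^{\rm diff}\tau_k},\qquad H_k=-O_{k+1}^{\rm imp}\mathrm e^{A_k^{\rm diff}\tau_k}(I-D_k),\qquad \Phi_k=F_{k-1}\cdots F_0 .
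$$
Then $e_k=\Phi_ke_0$, and the impulse at $t_{k+1}$ equals $H_ke_k$ plus a known term. All these matrices depend continuously on $\sigma$. We fix an integer $r\ge1$ with $\operatorname{rank}H_k\le r$ for all $k$ and $\sigma\in\Sigma$.

### 3.2. Observers and the impulse sensor

The sensor compares the impulse of the plant with that of a system copy. Once the known term is removed, the mismatch is $\eta_k=H_ke_k-\theta_k$, where $\theta_k$ is the prediction. As in (EP-2), the reading $\hat\eta_k$ may be any vector with
$$
|\hat\eta_k-\eta_k|\le\varepsilon|\eta_k|. \tag{2}
$$

**Definition 1.** An *observer* is a rule which, at step $k$, receives $d_k$, chooses $\theta_k$, receives $\hat\eta_k$, and returns an estimate $\xi_{k+1}$ of $e_{k+1}$; we set $\xi_0=0$. It is *linear* if, for each $\sigma$, the $\theta_k$ and $\xi_k$ are linear functions of the data received so far. It is *$\varepsilon$-convergent* if there are $c>0$ and $\gamma\in(0,1)$ with
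$$
|e_k-\xi_k|\le c\gamma^k|e_0|
$$
for all $k$, all $\sigma\in\Sigma$, all $e_0\in\operatorname{im}\Pi_0$ and all readings that satisfy (2).

In that case $\bar x(t)+\mathrm e^{A_k^{\rm diff}(t-t_k)}\Pi_k\xi_k$, $t\in(t_k,t_{k+1})$, approaches $x(t)$ exponentially.

**Remark 2.** The error in (2) is relative to the mismatch, not to the impulse itself. The observer of Tanwani and Trenn (2017) is linear in the above sense. Our necessary conditions allow any $\theta_k$ and advance knowledge of all of $\sigma$. Our designs use $\sigma$ only up to the upcoming switch, and they choose $\theta_k\in\operatorname{im}H_k$. Such a prediction is realized by one extra reset of the copy shortly before $t_{k+1}$, by which time $d_k$ is known.

## 4. Volume Growth per Impulse

### 4.1. Definition and basic properties

Fix $\sigma$ and a subspace $V\ne\{0\}$. Let $J_N(V)$ be the factor by which $\Phi_N$ multiplies $(\dim V)$-dimensional volume on $V$. Let
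$$
m_N(V):=\#\{k<N: H_k\Phi_kV\neq\{0\}\}
$$
count the impulses that see $V$. We call $V$ *silent* if $D_k\Phi_kV=\{0\}$ for all $k$, that is, if it produces no smooth output.

**Definition 3.** The *growth per impulse* $\Lambda$ is the infimum of all $a>1$ with the following property: for every $\sigma\in\Sigma$ and every silent $V$, there is $N$ with $J_N(V)<a^{m_N(V)}$. If there is no such $a$, then $\Lambda=\infty$.

Put $f_N(\sigma,V):=J_N(V)a^{-m_N(V)}$ if $D_k\Phi_kV=\{0\}$ for all $k<N$, and $f_N(\sigma,V):=0$ otherwise. Let $m_N^\delta(V)$ count the $k<N$ with $\|H_k\Phi_k|_V\|\ge\delta$.

**Proposition 4.** *For $a>1$, the following are equivalent:*

1. *$a>\Lambda$;*
2. *for every $(\sigma,V)$ there is $N$ with $f_N(\sigma,V)<1$;*
3. *there are $c>0$ and $\gamma\in(0,1)$ with $f_N\le c\gamma^N$ for all $N$, $\sigma$ and $V$.*

*In that case, for each $N$ there is $\delta\in(0,1]$ such that every $(\sigma,V)$ satisfies*
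$$
\max_{k<N}\|D_k\Phi_k|_V\|\ge\delta\qquad\text{or}\qquad J_N(V)\le2c\gamma^Na^{m_N^\delta(V)}. \tag{3}
$$

**Proposition 5.** *We have $\Lambda<\infty$ if, and only if, for every $\sigma\in\Sigma$, each homogeneous solution with zero output (impulses included) satisfies $e_k\to0$.*

The proofs are in Appendix A. In particular, $\Lambda$ is finite when (1) is persistently determinable for every $\sigma\in\Sigma$.

### 4.2. Periodic switching

Let $\Sigma$ consist of the shifts of a signal $\sigma$ with period $\ell$. Put $M=\Phi_\ell$, and let $\mathcal U=\bigcap_k\ker D_k\Phi_k$, which is $M$-invariant. Choose $d\ge1$ so that no quotient of two distinct nonzero eigenvalues of $M^d|_{\mathcal U}$ is a root of unity. Any common multiple of the orders of the roots of unity among the eigenvalue quotients of $M$ will do. For $\mathcal I\subseteq\{0,\dots,d\ell-1\}$, define the $M^d$-invariant subspace
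$$
\mathcal U_{\mathcal I}:=\{v\in\mathcal U: H_k\Phi_kv=0\text{ whenever }(k\bmod d\ell)\notin\mathcal I\}.
$$
Write $\operatorname{Mah}$ for the product of $\max\{1,|\lambda|\}$ over the eigenvalues of a linear map.

**Theorem 1 (Periodic switching).** *The number $\Lambda$ is finite if, and only if, all eigenvalues of $M^d|_{\mathcal U_\emptyset}$ have modulus less than one. In that case*
$$
\Lambda=\max_{\mathcal I\neq\emptyset}\operatorname{Mah}\big(M^d|_{\mathcal U_{\mathcal I}}\big)^{1/|\mathcal I|}.
$$
*If, in addition, $r=1$ and $H_k\ne0$ for only one $k$ per period, then $\Lambda=\operatorname{Mah}(M|_{\mathcal U})$.*

The proof is in Appendix A. Roots of unity play a similar role in the eigenvalue cycles of Park and Sahai (2013).

### 4.3. An illustrative example

Take the state $(v,w_1,w_2)$ and the output $y=w_2$. Let $\dot v=\mathsf Jv$ at all times, and for a row vector $\mathsf c$ consider the modes
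$$
\text{closed: }\ 0=w_1-\mathsf cv,\ \ 0=w_2;\qquad\qquad \text{open: }\ \dot w_1=w_2,\ \ 0=w_1. \tag{4}
$$
One may think of $w_1$ as an inductor current that is interrupted, and of $w_2$ as the resulting voltage. The smooth output vanishes in both modes. Opening the switch produces an impulse of weight $-\mathsf cv$, and closing it produces none, so $r=1$. If the switch opens once per period $\tau$ and $(\mathsf c,\mathrm e^{\mathsf J\tau})$ is detectable, Theorem 1 gives $\Lambda=\operatorname{Mah}(\mathrm e^{\mathsf J\tau})$.

## 5. Limits on State Estimation

Define
$$
\chi(\varepsilon):=\frac{1}{\rho\, q^{q/(1-q)}}=\Big(1+\frac1\varepsilon\Big)\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{\frac{1-\varepsilon}{2\varepsilon}}.
$$
Then $\chi(\varepsilon)\to2$ as $\varepsilon\to1$. Moreover, $\log(\varepsilon\chi(\varepsilon))$ is the mean of $1+\log s$ over $[1-\varepsilon,1+\varepsilon]$. By concavity, $\chi(\varepsilon)<\mathrm e/\varepsilon$.

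**Theorem 2 (Necessary conditions).** *Assume (A-1).*

*(a) If an $\varepsilon$-convergent observer exists, then $\Lambda<\chi(\varepsilon)^r$. If also every silent subspace is a line, then $\Lambda<1+1/\varepsilon$.*

*(b) If a linear $\varepsilon$-convergent observer exists, then $\Lambda<\varepsilon^{-r}$.*

*Proof.* Fix $\sigma$ and a silent subspace $V$ of dimension $j$, and restrict $e_0$ to $V$. Then all $d_k$ vanish. Choose an orthonormal basis $\mathbf u_{k,i}$ of each space $H_k\Phi_kV$. The total number of these vectors for $k<N$ is at most $rm_N(V)$.

The sensor will report exactly the component of $\eta_k$ orthogonal to $H_k\Phi_kV$, which depends on $\theta_k$ only. It will report each coordinate $\langle\eta_k,\mathbf u_{k,i}\rangle$ with relative error at most $\varepsilon$. Such readings satisfy (2).

*(a)* Start with the unit ball $S_0$ of $V$, and process the coordinates one at a time. Each is a nonconstant affine function of $e_0$, so it has a log-concave density when $e_0$ is uniform on the current convex set. By Lemma 8, there is $t$ such that the coordinate lies in $t[q,1]$ on a fraction at least $1/\chi$ of that set. Keep this part and report $(1-\varepsilon)t$, which is admissible for all values in $t[q,1]$.

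After $N$ steps, we have a set $S_N$ of initial values that generate identical data, with
$$
\operatorname{vol}S_N\ge\chi^{-rm_N(V)}\operatorname{vol}S_0 .
$$
The set $\Phi_NS_N$ lies within distance $c\gamma^N$ of the common estimate $\xi_N$. Hence $J_N(V)\chi^{-rm_N(V)}\le(c\gamma^N)^j$, which is less than one for large $N$. Proposition 4 gives $\Lambda<\chi^r$. If $j=1$, there is at most one coordinate per step and it is uniformly distributed, so $\chi^{-r}$ may be replaced by $\rho$.

*(b)* Fix $N$; we may assume $J_N(V)>0$. Let the sensor multiply the coordinates by gains in $\{1-\varepsilon,1+\varepsilon\}$, collected in a diagonal matrix $\Gamma$. Let $\mathbf y$ list the reported coordinates in temporal order. By induction and linearity, all $\theta_k$ and $\xi_N$ are fixed linear functions of $\mathbf y$. Therefore
$$
\mathbf y=\Gamma(\mathbf He_0-\mathbf L\mathbf y)
$$
for some $\mathbf H$ and some strictly lower triangular $\mathbf L$.

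Let $\Phi^+$ be the left inverse of $\Phi_N|_V$ that vanishes on $(\Phi_NV)^\perp$, and write $\Phi^+\xi_N=\mathbf Q\mathbf y$. The map $e_0\mapsto\Phi^+(e_N-\xi_N)$ on $V$ has determinant
$$
\det\big(I-\mathbf Q(I+\Gamma\mathbf L)^{-1}\Gamma\mathbf H\big)=\det\big(I+\Gamma(\mathbf L-\mathbf H\mathbf Q)\big),
$$
because $\det(I+\Gamma\mathbf L)=1$. The right-hand side is affine in each gain and equals one at $\Gamma=0$. Every affine function $\varphi$ satisfies $\max_\pm|\varphi(1\pm\varepsilon)|\ge\varepsilon|\varphi(0)|$. Choosing the gains one after another, we obtain a determinant of modulus at least $\varepsilon^{rm_N(V)}$.

By convergence, this modulus is at most $(c\gamma^N)^j/J_N(V)$. Hence $J_N(V)\varepsilon^{rm_N(V)}<1$ for large $N$, and Proposition 4 applies. $\square$

## 6. Design of State Estimators

Reducing the volume of the set of possible states is not enough, because the set may become long and thin. We instead control its $j$-dimensional size for every $j$, on windows of $N$ steps.

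Fix $a>\Lambda$ of one of three kinds:

- **(L)** $a=1/\varepsilon$;
- **(N-1)** $r=1$ and $a<1+1/\varepsilon$;
- **(N-2)** $a=1+1/r$.

In cases (L) and (N-2), put $p=1$. In case (N-1), choose $p\in(0,1]$ with
$$
\tfrac12(1+\rho^{2p})\le a^{-p}. \tag{5}
$$
This is possible because $(\frac12(1+\rho^{2p}))^{1/p}\to\rho<1/a$ as $p\to0$.

Take $c,\gamma$ from Proposition 4, put $c_1=(n2^n+1)^{1/p}$, and fix $N$ with
$$
2c\gamma^Nc_1\le\tfrac14n^{-2n}. \tag{6}
$$
Take $\delta$ from (3). Let $L\ge1$ bound the norms of $\Phi_k$ and $H_k\Phi_k$ for all $k\le N$ and $\sigma\in\Sigma$. Finally, put
$$
G=(2nL)^n,\qquad \kappa=\frac{LG^2}{\delta g},
$$
where $g\ge1$ will be chosen last and large.

### 6.1. Separation of scales

Let $b_j=\prod_{i\le j}g^{n-i}$, with $b_0=1$. Let $\mathcal T$ be the set of $n\times n$ matrices whose singular values $s_1\ge\dots\ge s_n$ satisfy
$$
s_1\cdots s_j\le b_j,\qquad j=1,\dots,n .
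$$
This set is bounded and contains $I$.

Suppose that a window starts with $e_0=Tz$, where $T\in\mathcal T$ and $z\in\mathbb B$. We may assume $T=U\operatorname{diag}(s_i)$ with $U$ orthogonal. Let $V_j$ be spanned by the first $j$ columns of $U$, and let $\pi_j$ be the orthogonal projector onto the first $j$ coordinates.

Call $j$ *critical* if $s_1\cdots s_j\ge b_j/G$. For critical $j$, the bounds defining $\mathcal T$ give $s_j\ge g^{n-j}/G$ and $s_{j+1}\le Gg^{n-j-1}$, with $s_{n+1}:=0$. Hence
$$
s_{j+1}\le(G^2/g)\,s_j. \tag{7}
$$
If $j$ is critical, $\|X\|\le L$ and $\|X|_{V_j}\|\ge\delta$, it follows that
$$
\|XT(I-\pi_j)\|\le Ls_{j+1}\le\kappa\delta s_j\le\kappa\|XT\pi_j\|,\qquad XT\pi_j\ne0. \tag{8}
$$
Thus a measurement that sees $V_j$ depends almost entirely on $\pi_jz$. We will repeatedly use that a slab of width $w$ meets the $j$-dimensional unit ball in volume at most $2^{j-1}w$.

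### 6.2. Processing one step

Each rule below produces compact convex sets
$$
\mathbb B=S_0\supseteq S_0'\supseteq S_1\supseteq S_1'\supseteq\dots\supseteq S_N .
$$
The set $S_k'$ accounts for $d_k$, so that $D_k\Phi_kT$ is constant on it. The set $S_{k+1}$ accounts for $\hat\eta_k$. Write
$$
\nu_{j,k}=\operatorname{vol}_j(\pi_jS_k),\qquad \nu_{j,k}'=\operatorname{vol}_j(\pi_jS_k'),\qquad m_{j,k}=m_k^\delta(V_j).
$$

At step $k$, put $h=H_k\Phi_kT$ and $h_j=h\pi_j$. Call $j$ *active* if it is critical and $\|H_k\Phi_k|_{V_j}\|\ge\delta$. For active $j$, (8) gives $\|h-h_j\|\le\kappa\|h_j\|$, and we define the weight $\alpha_j=(a^{m_{j,k}}\nu_{j,k}')^p$.

We will show that, for every reading, there are numbers $\phi_j\ge0$, indexed by the active $j$, with
$$
\nu_{j,k+1}\le\phi_j\nu'_{j,k}+c_2\kappa,\qquad \sum_j\alpha_j\phi_j^p\le a^{-p}\sum_j\alpha_j, \tag{9}
$$
where $c_2=2^{n+1}/\sqrt{1-\varepsilon^2}$. Indices with $\nu'_{j,k}=0$ satisfy the first inequality trivially and have zero weight, so we disregard them.

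**The nonlinear rules.** Here $S_k'$ and $S_{k+1}$ are the sets of all $z\in\mathbb B$ compatible with the data. They are convex, since (2) confines $\eta_k$ to a ball. We choose $\theta_k\in\operatorname{im}H_k$, so projecting $\hat\eta_k$ onto $\operatorname{im}H_k$ preserves (2); we assume this has been done. Let $\mu_j$ be the distribution of $h_jz$ when $\pi_jz$ is uniform on $\pi_jS_k'$. If no positive weight is present, take $\theta_k=0$.

*Case (N-1).* Identify $\operatorname{im}H_k$ with $\mathbb R$. The $\mu_j$ have log-concave densities supported in $[-\|h\|,\|h\|]$. By Lemma 10 and (5), there is $\theta_k$ in this interval with
$$
\sum_j\alpha_j\,\mu_j(\theta_k+t[q,1])^p\le a^{-p}\sum_j\alpha_j\qquad\text{for all }t\in\mathbb R .
$$
The reading confines $hz$ to $\theta_k+t[q,1]$, where $t=\hat\eta_k/(1-\varepsilon)$. Hence $h_jz$ lies within $\kappa\|h_j\|$ of this interval. The enlargement adds two slabs of width $\kappa$, so (9) holds with $\phi_j=\mu_j(\theta_k+t[q,1])$.

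*Case (N-2).* For every probability measure on a space of dimension at most $r$, there is a point such that each closed half-space containing it has mass at least $1/(r+1)$ (Rado, 1946). Let $\theta_k$ be such a point for the normalized measure $\sum_j\alpha_j\mu_j$ on $\operatorname{im}H_k$. It lies in the convex hull of the support, so $|\theta_k|\le\|h\|$.

Let $\mathbf u=\hat\eta_k/|\hat\eta_k|$, or any unit vector of $\operatorname{im}H_k$ if $\hat\eta_k=0$. By (2), every $z\in S_{k+1}$ satisfies
$$
\langle hz-\theta_k,\mathbf u\rangle\ge\sqrt{1-\varepsilon^2}\,|hz-\theta_k| .
$$
If also $\langle h_jz-\theta_k,\mathbf u\rangle\le0$, then $|h_jz-\theta_k|\le2\kappa\|h_j\|/\sqrt{1-\varepsilon^2}$. This confines $\pi_jz$ to a slab of width $4\kappa/\sqrt{1-\varepsilon^2}$. So (9) holds with $\phi_j=\mu_j\{\zeta:\langle\zeta-\theta_k,\mathbf u\rangle>0\}$.

**The linear rule.** In case (L) we use a standard $H_\infty$-type update. We maintain an estimate $\hat z_k$ and a matrix $R_k$ such that
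$$
z-\hat z_k=R_kw\quad\text{for some }w\text{ with }|w|\le|z| .
$$
We start with $\hat z_0=0$ and $R_0=I$, and set $S_k=R_k\mathbb B$.

With $X=D_k\Phi_kTR_k$, the vector $Xw$ is known from $d_k$. Using the pseudoinverse $X^+$, put
$$
\hat z'=\hat z_k+R_kX^+Xw,\qquad R'=R_k(I-X^+X),\qquad S_k'=R'\mathbb B .
$$
Then $z-\hat z'=R'w$. Choose $\theta_k=h\hat z'$, so that $\eta_k=Ww$ with $W=hR'$. If $W=0$, keep $\hat z'$ and $R'$. Otherwise put $Y=W/\|W\|$ and
$$
\Omega=I+(\varepsilon^{-2}-1)Y^\top Y,\qquad \hat w=\varepsilon^{-2}\Omega^{-1}Y^\top\hat\eta_k/\|W\|,
$$
$$
\hat z_{k+1}=\hat z'+R'\hat w,\qquad R_{k+1}=R'\Omega^{-1/2}.
$$
Write $\hat\eta_k/\|W\|=Yw+\zeta$, where $|\zeta|\le\varepsilon|Yw|$, and let $Y_c=(I-Y^\top Y)^{1/2}$. Then
$$
\Omega^{1/2}(w-\hat w)=\Omega^{-1/2}\begin{bmatrix}Y_c&-\varepsilon^{-1}Y^\top\end{bmatrix}\begin{pmatrix}Y_cw\\ \varepsilon^{-1}\zeta\end{pmatrix}.
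$$
The matrix on the right has orthonormal rows, and the vector has norm at most $|w|$. So the required representation of $z-\hat z_{k+1}$ persists.

To verify (9), regard $Z=\pi_jR'$ as a $j\times n$ matrix. It has rank $j$ and norm at most one, and $\nu'_{j,k}$ is $\det(ZZ^\top)^{1/2}$ times the volume of the unit $j$-ball. We have
$$
\det(ZZ^\top)^{1/2}\le s_{\min}(Z)\le\frac{\|h_jR'\|}{\|h_j\|}\le\frac{\|W\|}{\|h_j\|}+\kappa. \tag{10}
$$
This settles the case $W=0$.

Otherwise let $\omega=Y^\top\mathbf u$ be a leading right singular vector of $Y$, with $|\mathbf u|=|\omega|=1$. Let $\Delta$ be its distance from $\operatorname{im}Z^\top$. Since $R'^\top h_j^\top\mathbf u\in\operatorname{im}Z^\top$, we have $\Delta\le\min\{1,\kappa\|h_j\|/\|W\|\}$. From $\Omega^{-1}\preceq I-(1-\varepsilon^2)\omega\omega^\top$ we get
$$
\det(Z\Omega^{-1}Z^\top)^{1/2}\le(\varepsilon+\Delta)\det(ZZ^\top)^{1/2}\le\varepsilon\det(ZZ^\top)^{1/2}+2\kappa,
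$$
where the last step uses (10). Hence (9) holds with $\phi_j=\varepsilon$.

### 6.3. Contraction over a window

**Proposition 6.** *If $g$ is sufficiently large, the following holds for all $\sigma\in\Sigma$ and $T\in\mathcal T$. After $N$ steps, each rule yields $\xi$ and $T'\in\mathcal T$ such that*
$$
e_N-\xi\in\tfrac12T'\mathbb B
$$
*for every $e_0\in T\mathbb B$ compatible with the data. In cases (N-1) and (N-2), $|\theta_k|$ and $|\xi|$ are at most $Lb_1$. In case (L), the rule is linear, $T'$ does not depend on the data, and $e_N-\xi\in\frac12|z|T'\mathbb B$ whenever $e_0=Tz$.*

*Proof.* Let $K=\Phi_NTS_N$. By the theorem of John (1948), applied in the affine hull of $K$, there are $\xi_K$ and $T'$ with
$$
\xi_K+\tfrac1{2n}T'\mathbb B\subseteq K\subseteq\xi_K+\tfrac12T'\mathbb B .
$$
In the nonlinear cases, take $\xi=\xi_K$. In case (L), take $\xi_K=0$, $T'=2\Phi_NTR_N$ and $\xi=\Phi_NT\hat z_N$. It remains to show that $T'\in\mathcal T$. Since $\frac1nT'\mathbb B\subseteq K-K$, it suffices to prove, for each $j$, that
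$$
w_j:=\max_{v_i\in S_N-S_N}|\Phi_NTv_1\wedge\dots\wedge\Phi_NTv_j|\le n^{-n}b_j. \tag{11}
$$
If $j$ is not critical, then $w_j\le(2L)^ns_1\cdots s_j\le n^{-n}b_j$.

For the critical indices, consider
$$
\Psi_k=\sum_{j\text{ critical}}(a^{m_{j,k}}\nu_{j,k})^p .
$$
Inactive terms do not increase. For the active terms, use (9) and $(s+t)^p\le s^p+t^p$. This gives $\Psi_{k+1}\le\Psi_k+n(a^Nc_2\kappa)^p$. As $\Psi_0\le n2^n$, we have $\Psi_N\le n2^n+1$ for large $g$. Therefore
$$
\nu_{j,N}\le c_1a^{-m_{j,N}}\qquad\text{for every critical }j. \tag{12}
$$

Now let $j$ be critical, and expand $v_1\wedge\dots\wedge v_j$ in the coordinate basis. The coefficient of the first basis element is $\det(\pi_jv_1,\dots,\pi_jv_j)$. Its modulus is at most $n^n\nu_{j,N}$, because the convex set $\pi_jS_N$ contains a parallelotope with edges $\pi_jv_i/j$. By (7), $T$ scales all the other basis elements by at most $\kappa s_1\cdots s_j$. Hence
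$$
w_j\le b_j\big(n^nJ_N(V_j)\nu_{j,N}+(2L)^n\kappa\big). \tag{13}
$$

Apply (3) to $V_j$. Under the second alternative, (6) and (12) give $J_N(V_j)\nu_{j,N}\le\frac14n^{-2n}$.

Under the first alternative, some $X=D_k\Phi_k$ satisfies (8), and $XT$ vanishes on $S_N-S_N$. Thus $|XT\pi_jv|\le2\kappa\|XT\pi_j\|$ for $v\in S_N-S_N$. So $\pi_jS_N$ lies in a slab of width $2\kappa$, and $J_N(V_j)\nu_{j,N}\le(2L)^n\kappa$.

In both cases, (13) implies (11) once $g$ is large. The required size of $g$ is independent of $\sigma$, $T$ and the data. $\square$

### 6.4. Convergence

**Theorem 3 (Sufficient conditions).** *Assume (A-1).*

*(a) If $\Lambda<1/\varepsilon$, there is a linear $\varepsilon$-convergent observer.*

*(b) If $r=1$ and $\Lambda<1+1/\varepsilon$, there is an $\varepsilon$-convergent observer.*

*(c) If $\Lambda<1+1/r$, there is an $\varepsilon$-convergent observer for every $\varepsilon<1$.*

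*Proof.* The three hypotheses allow a choice of $a$ as in (L), (N-1) and (N-2), respectively. On each window, propagate the current estimate by the matrices $F_k$, and subtract its contribution from the data and the predictions. The residual $e-\xi$ then obeys the same model as $e$, for a shifted signal in $\Sigma$. Apply the rule to this residual, and add the result to the estimate at the end of the window.

In case (L), start with $T=I$. Proposition 6 gives $|e_{iN}-\xi_{iN}|\le2^{-i}b_1|e_0|$, and the error grows by at most a factor $L$ within a window.

The nonlinear rules need a bound on the initial error. Lemma 11, applied to the family $\{T\mathbb B:T\in\mathcal T\}$, removes this requirement. $\square$

Let $\varepsilon_{\rm lin}$ and $\varepsilon_*$ be the suprema of the $\varepsilon<1$ for which a linear, respectively an arbitrary, $\varepsilon$-convergent observer exists. Theorems 2 and 3, with the properties of $\chi$, give the following.

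**Corollary 7.** *Assume (A-1), $r=1$ and $\Lambda<\infty$. Then*
$$
\boxed{\ \varepsilon_{\rm lin}=\frac1\Lambda,\qquad \min\Big\{1,\frac1{\Lambda-1}\Big\}\le\varepsilon_*\le\frac{\mathrm e}\Lambda,\qquad \varepsilon_*=1\iff\Lambda\le2.\ }
$$
*If every silent subspace is a line, an $\varepsilon$-convergent observer exists if, and only if, $\Lambda<1+1/\varepsilon$.*

Thus, for $r=1$ and $1<\Lambda<\infty$, nonlinear observers always tolerate strictly larger errors than linear ones, but by a factor of at most $\mathrm e$. They tolerate every error below 100% exactly when linear observers tolerate every error below 50%. With one impulse per period, $\varepsilon_{\rm lin}$ is the reciprocal Mahler measure, in agreement with Fu and Xie (2005).

## 7. Examples

We return to (4) with $\varepsilon=0.1$, so that $\rho=1/11$.

*A scalar plant.* Let $v$ be scalar and $\mathsf c=1$. Suppose that the switch opens once per period, and that $v$ grows by a factor $\lambda>1$ per period. Then $\Lambda=\lambda$. A linear observer exists exactly for $\lambda<10$, and some observer exists exactly for $\lambda<11$.

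*A planar plant.* Let
$$
\mathsf J=\begin{bmatrix}\alpha&-1\\1&\alpha\end{bmatrix},\qquad \mathsf c=\begin{bmatrix}1&0\end{bmatrix},\qquad \lambda:=\mathrm e^{5\pi\alpha/4}>1 .
$$
Let the switch open at intervals that alternate between $\pi/2$ and $3\pi/4$, and close halfway through each. If $v=(v_1,v_2)$ is the state at the first impulse of a period, the two impulses of that period measure nonzero multiples of $v_1$ and $v_2$. One period later, the state is
$$
-\frac{\lambda}{\sqrt2}(X,Y),\qquad X=v_1-v_2,\quad Y=v_1+v_2 .
$$
Take $d=4$ in Theorem 1. Over four periods, areas grow by $\lambda^8$ and there are eight impulses. A line grows by $\lambda^4$ and is seen by at least six impulses. Hence $\Lambda=\lambda$.

Suppose that, after subtracting the estimate, $|v_1|\le\beta_1$ and $|v_2|\le\beta_2$. Put $\beta=\beta_1+\beta_2$, and predict $X=0$. The reading confines $X$ to an interval $s[q,1]$ with $|s|\le\beta$; by symmetry, let $s\ge0$. This interval has half-width $\rho s$. Since $Y=2v_1-X=X+2v_2$, it follows that
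$$
qs-2\beta_2\le Y\le2\beta_1-qs .
$$
Predict the midpoint of this interval. The second reading leaves $Y$ a half-width of at most $\rho(\beta-qs)$. For the new state, the sum of the half-widths is therefore at most
$$
\frac{\lambda\rho}{\sqrt2}\big(\beta+(1-q)s\big)\le\frac{\lambda\rho(1+2\rho)}{\sqrt2}\,\beta .
$$

For $\lambda=12$, the factor is $156/(121\sqrt2)<0.92$. Wait for the start of a period, and use windows of sufficiently many whole periods. Lemma 11, applied to the sets of states described by these boxes, gives a $0.1$-convergent observer. The planar plant therefore has $\varepsilon_*\ge1/10$, while the scalar plant with the same $\Lambda=12$ has $\varepsilon_*=1/11$.

## 8. Conclusions

The accuracy with which output impulses must be read is governed by the volume growth per impulse of the silent subspaces. For rank-one impulses, this number gives the exact limit of linear observers, gives the limit of all observers within a factor $\mathrm e$, and decides exactly when every relative error below one is tolerable.

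We do not know whether the upper bound $\chi$ is optimal for fixed $\varepsilon$, and the bounds for $r>1$ are further apart. The nonlinear observers involve volume computations, and no claim is made about their efficiency. Additive noise is not treated.

## Appendix A. Detailed Proofs

*Proof of Proposition 4.* The implication $1\Rightarrow2$ follows from Definition 3 and monotonicity in $a$. Here we use that $f_N$ eventually vanishes if $V$ is not silent.

For $2\Rightarrow3$, note that the pairs $(\sigma,V)$ form a compact space. On it, $J_N$ is continuous, $m_N$ is lower semicontinuous, and the conditions $D_k\Phi_kV=\{0\}$ are closed. Hence $f_N$ is bounded and upper semicontinuous. By compactness, there are $N_0$ and $\gamma_0<1$ such that each pair has $f_N\le\gamma_0$ for some $1\le N\le N_0$.

If $f_N(\sigma,V)=0$, all later values vanish. Otherwise
$$
f_{N+N'}(\sigma,V)=f_N(\sigma,V)\,f_{N'}(\sigma',\Phi_NV),
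$$
where $\sigma'$ is $\sigma$ shifted by $N$ steps. Concatenation gives statement 3.

For $3\Rightarrow1$, choose $a'\in(1,a)$ with $\gamma a/a'<1$. Replacing $a$ by $a'$ multiplies $f_N$ by at most $(a/a')^N$, so $\Lambda\le a'$.

Finally, suppose that (3) fails for pairs $(\sigma_i,V_i)$ with $\delta_i\to0$. Pass to a limit $(\sigma,V)$. Then $D_k\Phi_kV=\{0\}$ for $k<N$, and $m_N^{\delta_i}(V_i)\ge m_N(V)$ for large $i$. Hence $f_N(\sigma,V)\ge2c\gamma^N$, contradicting statement 3. $\square$

*Proof of Proposition 5.* The initial value of a nonzero solution with zero output spans a silent line with $m_N\equiv0$. If $\Lambda<\infty$, the solution decays by Proposition 4.

Conversely, suppose that all such solutions decay. If $V$ is silent and $m_N(V)\equiv0$, then $J_N(V)\to0$. If $m_N(V)>0$ for some $N$, then $f_N<1$ for large $a$. So the open sets $\{f_N<1\}$, indexed by $N$ and $a$, cover all pairs. The largest $a$ in a finite subcover satisfies statement 2 of Proposition 4. $\square$

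*Proof of Theorem 1.* Let $a>\Lambda$. Let $V$ be the spectral subspace of $M^d|_{\mathcal U_{\mathcal I}}$ for the eigenvalues of modulus at least one. If $V\ne\{0\}$, then
$$
f_{ld\ell}(\sigma,V)\ge\big(\operatorname{Mah}(M^d|_{\mathcal U_{\mathcal I}})\,a^{-|\mathcal I|}\big)^l ,
$$
and the left side tends to zero. Thus $V=\{0\}$ for $\mathcal I=\emptyset$, and $a$ exceeds the stated maximum.

Conversely, assume the eigenvalue condition, and let $a$ exceed the maximum. By the product rule for $f_N$, it suffices to show that $f_{ld\ell}(\sigma,V)\to0$ for the unshifted signal and $V\subseteq\mathcal U$. Replacing $V$ by $M^{dn}V$, we may assume that only nonzero eigenvalues occur.

We use the Skolem–Mahler–Lech theorem in this form: a linear recurrence sequence with nonzero characteristic roots, no two of which have a root of unity as their quotient, either vanishes identically or has finitely many zeros (Everest et al., 2003). Let $\mathcal I$ consist of the $k<d\ell$ for which the sequence $l\mapsto H_k\Phi_kM^{dl}|_V$ is not identically zero. Then $V\subseteq\mathcal U_{\mathcal I}$ and $m_{ld\ell}(V)\ge l|\mathcal I|-O(1)$.

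Moreover, $J_{ld\ell}(V)$ is bounded by the norm of the $l$-th power of the $(\dim V)$-th exterior power of $M^d|_{\mathcal U_{\mathcal I}}$. That map has spectral radius less than $a^{|\mathcal I|}$, also when $\mathcal I=\emptyset$. Hence $f_{ld\ell}(\sigma,V)\to0$.

For the last assertion, it suffices to consider subsets $\mathcal I$ of the $d$ positions that carry an impulse. The full set contributes $\operatorname{Mah}(M|_{\mathcal U})$. For $R>1$, let $\mathcal W_R$ be the spectral subspace of $M|_{\mathcal U}$ for the eigenvalues of modulus $R$, and let $n_R$ be its dimension.

On $\mathcal W_R$, the map $M$ is invertible and the impulse sequence is observable, because $\mathcal W_R\cap\mathcal U_\emptyset=\{0\}$. Hence any $n_R$ consecutive impulses determine a vector of $\mathcal W_R$. By averaging, some such block has at most $n_R|\mathcal I|/d$ positions in $\mathcal I$, counted modulo $d\ell$. Therefore $\dim(\mathcal U_{\mathcal I}\cap\mathcal W_R)\le n_R|\mathcal I|/d$. Taking the product over $R$ gives $\operatorname{Mah}(M^d|_{\mathcal U_{\mathcal I}})\le\operatorname{Mah}(M|_{\mathcal U})^{|\mathcal I|}$. $\square$

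## Appendix B. Lemmas Used in Derivations

Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, a nonconstant affine function of a uniform point in a convex body has a log-concave density, and the tail function of a log-concave density is log-concave. Log-concave probability densities are bounded.

**Lemma 8.** *Let $\mu$ be a probability measure on $\mathbb R$ with a log-concave density. Then $\mu(t[q,1])\ge1/\chi(\varepsilon)$ for some $t\in\mathbb R$. If $\mu$ is uniform on an interval, the bound improves to $\rho$.*

*Proof.* By symmetry, assume $\mu([0,\infty))\ge1/2$. The function $\varphi(t)=\mu([t,\infty))/\mu([0,\infty))$ is continuous and log-concave, with $\varphi(0)=1$. Hence $\varphi(qt)\ge\varphi(t)^q$. Choose $t>0$ with $\varphi(t)=q^{1/(1-q)}$. Then
$$
\mu(t[q,1])\ge\tfrac12\big(\varphi(qt)-\varphi(t)\big)\ge\tfrac12(1-q)q^{q/(1-q)}=1/\chi .
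$$
In the uniform case, let $t$ be the right endpoint of the interval. Then $\mu(t[q,1])\ge(1-q)\mu([0,t])\ge\rho$. $\square$

**Lemma 9.** *Let $\mu$ be a probability measure on $\mathbb R$ with a log-concave density, and let $s,t>0$. Then*
$$
\mu([-s,-qs])\;\mu([qt,t])\le\rho^2 .
$$

*Proof.* Call the intervals $I_-$ and $I_+$, and let $\varphi$ be the density. We may assume that both have positive mass. The ratio $\int_{I_+}\mathrm e^{\lambda x}dx\big/\int_{I_-}\mathrm e^{\lambda x}dx$ takes every positive value as $\lambda$ varies. So some $\psi(x)=C\mathrm e^{\lambda x}$ has the same integrals as $\varphi$ over $I_-$ and $I_+$.

Each interval contains a point where $\varphi\ge\psi$. By log-concavity, $\varphi\ge\psi$ between the intervals, and so $\int_{-s}^t\psi\le1$. It therefore suffices to prove
$$
\int_{I_-}\psi\int_{I_+}\psi\le\rho^2\Big(\int_{-s}^t\psi\Big)^2. \tag{14}
$$
For $\lambda=0$, this is $4st\le(s+t)^2$. Otherwise, by reflection, let $\lambda>0$, and put $S=\lambda s$ and $T=\lambda t$. The quotient of the left side of (14) by the right side is
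$$
\Theta(\rho)=\mathrm e^{\rho(S-T)}\,\frac{\sinh(\rho S)\sinh(\rho T)}{\rho^2\sinh^2\frac{S+T}2}.
$$
The function $\log(\sinh x/x)$ has second derivative $x^{-2}-\sinh^{-2}x\ge0$. Hence $\log\Theta$ is convex on $(0,\frac12]$, and it suffices to check the endpoints.

At the left endpoint, $\Theta(0^+)=ST/\sinh^2\frac{S+T}2\le1$. At $\rho=\frac12$ we have $q=0$, so the two intervals partition $[-s,t]$. Then $\Theta(\frac12)\le1$ by the arithmetic–geometric mean inequality. $\square$

**Lemma 10.** *Let $\mu_j$ be finitely many probability measures with log-concave densities supported in $[-b,b]$. Let $\alpha_j\ge0$ and $p>0$. Then there is $\theta\in[-b,b]$ such that, for all $t\in\mathbb R$,*
$$
\sum_j\alpha_j\,\mu_j(\theta+t[q,1])^p\le\frac{1+\rho^{2p}}2\sum_j\alpha_j .
$$

*Proof.* Let $\varphi_-(\theta)$ and $\varphi_+(\theta)$ be the suprema of the left side over $t\le0$ and $t\ge0$. They are continuous, because the densities are bounded. Since $\varphi_-(-b)=\varphi_+(b)=0$, they coincide at some $\theta\in[-b,b]$.

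For $X,Y\in[0,1]$ we have $X+Y\le1+XY$. Apply this to the $p$-th powers of the $\mu_j$-masses of one interval on each side of $\theta$. By Lemma 9, $\varphi_-(\theta)+\varphi_+(\theta)\le(1+\rho^{2p})\sum_j\alpha_j$. $\square$

The last lemma combines zooming with a norm estimator of the kind used by Sontag and Wang (1997).

**Lemma 11.** *Let $a>\Lambda$, let $c,\gamma$ be as in Proposition 4, and let $2c\gamma^N\le\frac14$. Let $\mathcal K$ be a uniformly bounded family of sets with $\mathbb B\in\mathcal K$. Suppose that on each window of $N$ steps, a causal rule with the following property is available. Given $K\in\mathcal K$, and as long as the data are compatible with some initial value in $K$, it uses uniformly bounded predictions. It returns a uniformly bounded $\xi$ and a set $K'\in\mathcal K$ such that $e_N-\xi\in\frac12K'$ for all compatible $e_0\in K$. Then an $\varepsilon$-convergent observer exists.*

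*Proof.* Applying (3) to the line through $v$ gives a constant $C_0$ with
$$
|\Phi_Nv|\le\tfrac14|v|+C_0\sum_{k<N}\big(|D_k\Phi_kv|+|H_k\Phi_kv|\big). \tag{15}
$$

Let $\tilde e_i=e_{iN}-\xi_{iN}$. On window $i$, run the rule on the residual under the hypothesis $\tilde e_i\in\lambda_iK_i$, rescaling the data by $\lambda_i$. Start with $\lambda_0=0$ and $K_0=\mathbb B$. Raise an *alarm* if $\lambda_i=0$, or as soon as the data contradict the hypothesis. After an alarm, use zero predictions for the residual during the rest of the window, and make no correction at its end.

Let $Y_i$ be the sum of the norms of the residual smooth data and of the readings in window $i$. Predictions and corrections are bounded by a constant times $\lambda_i$. By (2) and (15), there is a uniform constant $C$ with
$$
|\tilde e_{i+1}|\le\tfrac14|\tilde e_i|+C(\lambda_i+Y_i),\qquad Y_i\le C(\lambda_i+|\tilde e_i|),
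$$
and with $Y_i\le C\lambda_i$ if no alarm occurs. The observer computes
$$
\beta_0=0,\qquad\beta_{i+1}=\tfrac14\beta_i+C(\lambda_i+Y_i),
$$
so that $|\tilde e_i|\le4^{-i}|e_0|+\beta_i$. If there is no alarm, it sets $\lambda_{i+1}=\lambda_i/2$ and $K_{i+1}=K'$. Otherwise it *restarts* with $\lambda_{i+1}=2\beta_{i+1}$ and $K_{i+1}=\mathbb B$. We count $i=0$ as a restart.

If $e_0=0$, all these quantities vanish, so assume $e_0\ne0$. Put $W_i=\lambda_i+\beta_i$. If $i_0$ is the latest restart not exceeding $i$, the recursions give
$$
W_i\le C'2^{-(i-i_0)}W_{i_0},\qquad W_{i_0}=3\beta_{i_0}. \tag{16}
$$

Call a restart *safe* if $\beta_{i_0}\ge4^{-i_0}|e_0|$. At a safe restart the hypothesis is true. It then remains true, and no further alarm occurs. At an unsafe restart, $W_{i_0}<3\cdot4^{-i_0}|e_0|$. By (16), $W_i\le3C'2^{-i}|e_0|$ at all indices before a safe restart.

If a safe restart occurs, then $i_0\ge1$, and $W_{i_0}$ is at most a constant times $W_{i_0-1}+|\tilde e_{i_0-1}|$. This is at most a constant times $2^{-i_0}|e_0|$. Using (16) once more, we get $|\tilde e_i|\le C''2^{-i}|e_0|$ for all $i$. The growth within a window is uniformly bounded, which completes the proof. $\square$

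## References

Berger, G. O., Jungers, R. M., 2020. Worst-case topological entropy and minimal data rate for state observation of switched linear systems. In: Proc. 23rd ACM Int. Conf. Hybrid Systems: Computation and Control.

Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1–8.

Brockett, R. W., Liberzon, D., 2000. Quantized feedback stabilization of linear systems. IEEE Trans. Autom. Control 45 (7), 1279–1289.

Casini, M., Garulli, A., Vicino, A., 2023. Adaptive threshold selection for set membership state estimation with quantized measurements. arXiv:2311.00611.

Ding, J., Peres, Y., Ranade, G., Zhai, A., 2016. When multiplicative noise stymies control. arXiv:1612.03239.

Elia, N., Mitter, S. K., 2001. Stabilization of linear systems with limited information. IEEE Trans. Autom. Control 46 (9), 1384–1400.

Everest, G., van der Poorten, A., Shparlinski, I., Ward, T., 2003. Recurrence Sequences. American Mathematical Society, Providence.

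Fu, M., Xie, L., 2005. The sector bound approach to quantized feedback control. IEEE Trans. Autom. Control 50 (11), 1698–1711.

Grünbaum, B., 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 10, 1257–1261.

John, F., 1948. Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant. Interscience, New York, pp. 187–204.

Park, S. Y., Sahai, A., 2013. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. arXiv:1308.6107.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343.

Rado, R., 1946. A theorem on general measure. J. London Math. Soc. 21, 291–300.

Sontag, E. D., Wang, Y., 1997. Output-to-state stability and detectability of nonlinear systems. Syst. Control Lett. 29, 279–290.

Tanwani, A., Trenn, S., 2017. Determinability and state estimation for switched differential-algebraic equations. Automatica 76, 17–31. arXiv:1609.07253.

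Tanwani, A., Trenn, S., 2019. Detectability and observer design for switched differential-algebraic equations. Automatica 99, 289–300. arXiv:1904.00124.

Tatikonda, S., Mitter, S., 2004. Control under communication constraints. IEEE Trans. Autom. Control 49 (7), 1056–1068.

Trenn, S., 2009. Distributional differential algebraic equations. Ph.D. thesis, Technische Universität Ilmenau.
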